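# The price of non-U-shaped memoryless learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive data; U-shaped learning; Feedback queries; Convergence time

**Abstract.** A learner makes a *U-shape* when it gives up a correct conjecture and later recovers. A *memoryless* learner knows only its current datum, but may ask whether given data have occurred before. Case and Kötzing proved that, on infinite languages, memoryless learners can avoid U-shapes if they may ask arbitrarily many queries, but in general not with a constant number of parallel queries.

We study the range in between. Every computable, nondecreasing and unbounded query budget suffices to learn every explanatorily learnable class of infinite languages without U-shapes. However, avoiding U-shapes can be extremely slow.

Suppose that a set-driven, strongly non-U-shaped learner identifies the infinite target language from its elements below $k$, and that the data arrive in increasing order. With about $\log x$ queries on datum $x$, the worst-case number of examples needed by a computable memoryless learner is $2^{\Theta(k)}$ with U-shapes and $2^{2^{\Theta(k)}}$ without them. Corresponding tight bounds hold for polylogarithmic and iterated logarithmic budgets. The doubly exponential lower bound is attained on languages for which a linear time learner with U-shapes needs only one query per datum and at most $k$ examples. On a larger class, it persists when $2^{o(k)}$ U-shapes are allowed.

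## 1. Introduction

Section 1.1 motivates the question of whether U-shapes make learning faster. Section 1.2 describes our techniques, and Section 1.3 summarizes the results.

### 1.1. U-shapes and efficiency

Children often master a behavior, lose it, and then master it again. A line of work in Gold's model of learning from positive data [8] asks whether such detours are logically necessary; see [2] for a survey. They are unnecessary for explanatory learning [1], for iterative learning [7], and for learning with finitely many memory changes [5,11]. They are necessary for Memoryless Feedback learning, which was introduced in [3].

Case and Kötzing [5] found a sharp contrast for memoryless learning of *infinite* languages.

- Every explanatorily learnable class of infinite languages has a non-U-shaped memoryless learner [5, Theorem 4.3]. On datum $x$, their learner queries all numbers up to $x$, which is exponentially many in the length of $x$.
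- Some class of infinite languages is learnable with one query, but has no non-U-shaped learner with a constant number of parallel queries [5, Theorem 4.6].

This leaves open what happens when the number of queries grows slowly, as it must for a polynomial time learner. It also leaves open whether U-shapes are useful where they are not necessary. We show that, with a slowly growing number of queries, U-shapes add no learning power on infinite languages but can give an enormous gain in speed.

We know of no earlier quantitative bounds on the convergence delay caused by forbidding U-shapes. Case and Moelius [6] relate non-U-shapedness to optimal use of the input for learners with full memory. In the different task of language *generation*, recent work treats memoryless algorithms [9] and a trade-off between mistakes and convergence time [10].

### 1.2. Techniques

Let the learner have $q(x)$ queries on datum $x$, and let $Q(n)$ be the first datum on which it has more than $n$ queries. Suppose that the target is determined by one datum below $k$. Roughly, data below $Q(k)$ do not allow enough queries to locate it, so many of them trigger a wrong conjecture whenever they first arrive. A learner that may make U-shapes can let this happen and recover later. A non-U-shaped learner must verify that *all these data have already arrived* before it says anything correct. That takes on the order of $Q(k)$ queries, and hence a datum of size about $Q(Q(k))$.

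Two difficulties arise in proving this. First, the learner might stay silent on the dangerous data. We show that non-U-shapedness itself forces it to speak, adapting the diagonalization in [5, Theorem 4.2]. Second, we use self-describing data, as in the self-learning classes of [4,5], but must control how large these data are. We therefore replace the Operator Recursion Theorem by a numbering in which self-reference is available on a set of positive density.

The use of independent sets in query graphs comes from [5, Theorem 4.6]. Our upper bounds combine the initial segment queries of [5, Theorem 4.3] with the familiar device of making premature conjectures incorrect (compare [1,4]).

### 1.3. Results on memoryless learning

Every explanatorily learnable class of infinite languages has a set-driven, strongly non-U-shaped learner. Let $k$ be the point at which this learner identifies the target from its initial segments. We count examples on the increasing text.

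Theorem 3.1 shows, for every computable, nondecreasing and unbounded budget, that $Q(k)+1$ examples suffice with U-shapes and that $Q(Q(k))+1$ suffice without them.

Our main results, Theorems 4.8 and 4.9, match both bounds up to a constant factor in $k$, which depends on the learner. They apply to *slow* budgets, meaning that $Q(n)^2\le Q(Cn)$ for some $C$ and all large $n$. They allow sequential queries and merely semantic convergence. In Theorem 4.8, the hard class is learnable in linear time with a single query. Theorem 4.9 shows, for a larger class, that beating $Q(Q(ck))$ requires $Q(ck)$ U-shapes.

For polynomial time learners, this gives a doubly exponential gap in the *length* of the examples needed (Corollary 4.10). For all sublinear budgets, Theorem 4.11 gives a corresponding lower bound on the size of the examples. Finally, Theorem 3.2 shows that the second application of $Q$ has a computational cause: with sequential queries, it disappears if the set-driven learner's conjectures are uniformly decidable.

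## 2. Mathematical preliminaries

We write $|x|$ for the binary length of $x\in\mathbb N$, with $|0|=1$. For $A\subseteq\mathbb N$, let $A{\restriction}n=A\cap[0,n)$. For sets, $A<B$ means that every element of $A$ is below every element of $B$.

We let $W_p$ be the computably enumerable (ce) set with index $p$ in a standard Turing machine numbering with linear time s-m-n functions. The finite set $W_p^t$ is the part enumerated within $t$ steps.

We use one standard fact about graphs. A directed graph on $n$ vertices with out-degree at most $d$ has an independent set of size at least $n/(2d+1)$, where loops are ignored. To obtain it, repeatedly choose a vertex with at most $2d$ neighbors and delete it together with them.

### 2.1. Learners and budgets

A *text* for a ce set $L$ is an infinite sequence listing exactly the elements of $L$, possibly with repetitions and pauses $\#$. The *increasing text* for an infinite $L$ lists it in strictly increasing order.

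A *memoryless learner* is an algorithm $h$ that receives the current datum $x$ and may ask membership queries to the finite set $S$ of data seen strictly earlier. It may query $x$ itself, and we call $x$ *new* if $x\notin S$. Its output $h(x,S)$ is an index or the symbol $?$. In the latter case it is *silent*. Its *current conjecture* is the last index it has output. Initially there is none, which counts as incorrect.

The queries are *parallel* if they depend only on $x$ (**MLF** in [5]). Unless we say otherwise, they may be *sequential*, that is, depend on earlier answers (**MLR** in [5]). Let $R(x,S)$ be the set of numbers queried in the computation of $h(x,S)$. Then

$$S'\cap R(x,S)=S\cap R(x,S)\ \Rightarrow\ h(x,S')=h(x,S). \tag{1}$$

A learner **Bc**-*learns* $L$ if, on every text for $L$, all its computations halt and its current conjecture is eventually always an index for $L$. It **Ex**-*learns* $L$ (explanatory learning) if the conjecture is also eventually constant. A *U-shape* on such a text is a step from a correct conjecture to an incorrect one. A learner for a class is *non-U-shaped* if it makes no U-shape on texts for members of the class. It is *strongly non-U-shaped* if, on these texts, it never changes a correct conjecture at all.

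Let $\mathrm{time}_h(L)$ be the least $n$ such that the conjecture of $h$ is correct after every initial segment of length at least $n$ of the increasing text for $L$.

**Definition 2.1.** A *budget* is a computable, nondecreasing, unbounded function $q$ with $1\le q(x)\le x+1$. For real $n\ge0$, let
$$Q(n)=\min\{x\mid q(x)>n\}.$$
A learner *keeps to* $q$ if, for some constant $c_0$, it asks at most $\max(c_0,q(x))$ queries on each datum $x$ and at most $c_0$ on a pause. A budget is *slow* if there is an integer $C\ge2$ with $Q(n)^2\le Q(Cn)$ for all large $n\in\mathbb N$.

The function $Q$ is nondecreasing, $Q(n)\ge n$ for $n\in\mathbb N$, and $x<Q(n)$ iff $q(x)\le n$. For a slow budget, iterating the defining inequality gives $Q(n)\ge2^{n^\delta}$ for some $\delta>0$ and all large $n$. In particular, $Q$ then outgrows every polynomial.

For $q(x)=\min(x+1,|x|^d)$ with an integer $d\ge1$, we have $Q(n)=2^{\lfloor n^{1/d}\rfloor}$ for large $n$. These budgets are slow, and so are iterated logarithms.

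A *set-driven* learner is a partial computable function $M$ whose conjecture is $M(D)$, where $D$ is the set of all data seen so far.

**Definition 2.2.** A *reference learner* for a class $\mathcal L$ of infinite languages is a set-driven, strongly non-U-shaped **Ex**-learner $M$ for $\mathcal L$. For $L\in\mathcal L$, let $k_M(L)$ be the least $k$ such that $M(L{\restriction}k)$ is an index for $L$.

Every class of infinite languages that is **Ex**-learnable with full memory has a set-driven **Ex**-learner [12]. Every class with a set-driven **Ex**-learner has one that is also strongly non-U-shaped [4]. Hence all explanatorily learnable classes of infinite languages have reference learners.

For $k=k_M(L)$ and finite $D$, strong non-U-shapedness gives

$$L{\restriction}k\subseteq D\subseteq L\ \Rightarrow\ M(D)=M(L{\restriction}k). \tag{2}$$

### 2.2. A numbering with dense self-reference

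Let $[m,j]=2^j(2m+1)-1$. This is a bijection from $\mathbb N^2$ to $\mathbb N$, so the sets
$$P_e=\{2[m,e],\ 2[m,e]+1\mid m\in\mathbb N\}$$
partition $\mathbb N$. For $i\in P_e$, let $V_i=\{x\mid [i,x]\in W_e\}$. Let $\mathrm{ind}$ be a linear time computable function with $W_{\mathrm{ind}(i)}=V_i$.

**Lemma 2.3.** *Let the sets $A_{e,i}$, for $i\in P_e$, be ce uniformly in $e$ and $i$. Then there is an $e$ such that $V_i=A_{e,i}$ for all $i\in P_e$.*

**Proof.** Take for $e$ an index of $\{[i,x]\mid \exists e':\ i\in P_{e'}\wedge x\in A_{e',i}\}$. □

Thus we may define the sets $V_i$, $i\in P_e$, by an algorithm that knows $e$. Sets for which a construction gives no instructions are empty.

## 3. Upper bounds

The main theorem of this section strengthens [5, Theorem 4.3] to arbitrary budgets and to strong non-U-shapedness, and adds bounds on convergence.

**Theorem 3.1.** *Let $q$ be a budget, and let $M$ be a reference learner for a class $\mathcal L$ of infinite languages. There are memoryless **Ex**-learners $h_1,h_2$ for $\mathcal L$ that ask at most $q(x)$ parallel queries on datum $x$ and satisfy the following for all $L\in\mathcal L$, with $k=k_M(L)$.*

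*(i) On each text for $L$, $h_1$ makes at most $Q(k)$ U-shapes. On the increasing text, it has converged at the first element $\ge Q(k)$. Hence $\mathrm{time}_{h_1}(L)\le Q(k)+1$.*

*(ii) The learner $h_2$ is strongly non-U-shaped. On the increasing text, it has converged at the first element $\ge Q(Q(k))$. Hence $\mathrm{time}_{h_2}(L)\le Q(Q(k))+1$.*

*If $q(x)=|x|$ and $M$ runs in polynomial time, then so do $h_1$ and $h_2$.*

**Proof.** By s-m-n, let $g(p,m,F)$ be an index for
$$\bigcup\{W_p^t\mid W_p^t{\restriction}m=F\}.$$
This set is $W_p$ if $W_p{\restriction}m=F$, and it is finite otherwise.

Put $\mu(j)=j$ for $h_1$ and $\mu(j)=Q(j)$ for $h_2$. Both learners are silent on pauses. On datum $x$, they query $x$ and all numbers below $w=q(x)-1$. Let $E=S{\restriction}w$, and let $j\le w$ be least with $M(E{\restriction}j)=M(E)$. The output is
$$\begin{cases} g\big(M(E),\,\mu(j),\,E{\restriction}\mu(j)\big), & \text{if $x$ is new and } \mu(j)\le w;\\ ?, & \text{otherwise.}\end{cases}$$
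The assertion about running time is immediate.

Fix a text for $L\in\mathcal L$. Let $p=M(L{\restriction}k)$, $m=\mu(k)$ and $e_L=g(p,m,L{\restriction}m)$. Then $e_L$ is an index for $L$.

**Claim 1.** Every correct output equals $e_L$ and occurs when $L{\restriction}m\subseteq S$.

*Proof of Claim 1.* As $L$ is infinite, correctness implies $W_{M(E)}=L$ and $E{\restriction}\mu(j)=L{\restriction}\mu(j)$. Since $\mu(j)\ge j$, the index $M(L{\restriction}j)=M(E)$ is correct, so $j\ge k$. Hence $E{\restriction}k=L{\restriction}k$, and (2) gives $M(E)=p=M(E{\restriction}k)$. By minimality, $j=k$. □ (for Claim 1)

**Claim 2.** Suppose that $L{\restriction}m\subseteq S$ and that $x\ge Q(k)$ is new. Then the output is $e_L$ if $x\ge Q(m)$, and $?$ otherwise.

*Proof of Claim 2.* We have $w\ge k$, so $E{\restriction}k=L{\restriction}k$ and $M(E)=p$. For $i<k$, the index $M(E{\restriction}i)=M(L{\restriction}i)$ is incorrect. Thus $j=k$. Finally, $m\le w$ iff $x\ge Q(m)$. □ (for Claim 2)

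Once $L{\restriction}Q(m)$ has been seen, every new datum produces $e_L$. This proves **Ex**-learning and the bounds for the increasing text.

By the two claims, a correct conjecture can be changed only on a new datum below $Q(k)$. There are at most $Q(k)$ such steps. For $h_2$ there are none, since $L{\restriction}Q(k)$ has been seen before the first correct output. □

The bound in (ii) can be improved when conjectures are decidable. The learner can then choose a few designated data on which to speak.

**Theorem 3.2.** *In Theorem 3.1, suppose that "$x\in W_{M(D)}$" is decidable uniformly in $x$ and in finite subsets $D$ of members of $\mathcal L$. Then $\mathcal L$ has a strongly non-U-shaped memoryless **Ex**-learner $h$ with at most $q(x)$ sequential queries on datum $x$ and $\mathrm{time}_h(L)\le Q(4k_M(L)+2)+1$.*

**Proof.** Let $I_a=[Q(2^{a+1}),Q(2^{a+2}))$. The learner is silent on pauses and on data below $Q(2)$.

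On $x\in I_b$, it queries $x$ and all numbers below $2^b$. For $a\le b$, it computes $p_a=M(S{\restriction}2^a)$ and the *marker* $y_a=\min(W_{p_a}\cap I_a)$, if this exists. Let $a^*$ be least with $p_{a^*}=p_b$. The learner queries the markers $y_a$ with $a<a^*$. It outputs $p_b$ if

- $x$ is new and $x=y_b$;
- $W_{p_b}{\restriction}2^{a^*}=S{\restriction}2^{a^*}$; and
- every marker $y_a\in W_{p_b}$ with $a<a^*$ lies in $S$.

Otherwise it is silent. It uses at most $1+2^b+b\le2^{b+1}<q(x)$ queries.

Fix $L\in\mathcal L$, and let $k=k_M(L)$ and $p=M(L{\restriction}k)$. Let $A$ be least with $2^A\ge k$. Let $F$ consist of $L{\restriction}2^A$ and those numbers $\min(W_{M(L{\restriction}2^a)}\cap I_a)$, $a<A$, that exist and belong to $L$.

If an output is correct, then $S{\restriction}2^{a^*}=L{\restriction}2^{a^*}$ and $M$ is correct on this set. So $a^*\ge A$, and (2) and minimality give $a^*=A$. Thus the output is $p$, and $F\subseteq S$.

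Conversely, let $F\subseteq S$ and let $x\in L\cap I_b$ be new. If $b<A$, then $x\ne y_b$, because $y_b\in L$ implies $y_b\in F$. So $h$ is silent. If $b\ge A$, then $p_b=p$ and $a^*=A$. So $h$ outputs $p$ if $x=\min(L\cap I_b)$ and is silent otherwise.

Since $L$ meets infinitely many $I_b$, the learner converges to $p$ and is strongly non-U-shaped. On the increasing text, it outputs $p$ at the first element $\ge Q(2^{A+1})$, and $2^{A+1}\le4k+2$. □

## 4. Lower bounds

The main theorems of this section are Theorems 4.8 and 4.9. They concern two fixed classes, which do not depend on the budget. Lemma 4.4 forces a learner to speak on uninformative data, and Lemmas 4.6 and 4.7 turn this into a delay.

**Definition 4.1.** Even numbers are *fillers*. The odd number $\mathrm{key}(i,j)=2[i,j]+1$ is a *key* with *label* $i$. Let $\mathrm{lab}(A)$ be the set of labels of the keys in $A$. Let
$$\mathcal K=\{L\mid L\text{ is infinite},\ \mathrm{lab}(L)\text{ is finite and nonempty},\ L=V_{\max\mathrm{lab}(L)}\}.$$

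The learner $h_0$ is silent on fillers and pauses. On $x=\mathrm{key}(i,j)$, it queries $x$ if $i$ is odd, and $\mathrm{key}(i+1,0)$ if $i$ is even. It outputs $\mathrm{ind}(i)$ if the answer is negative and is silent otherwise. Let $\mathcal L_0$ be the class of members of $\mathcal K$ that $h_0$ **Ex**-learns.

A finite set $S$ is *closed* if $\mathrm{key}(i+1,0)\in S$ for every even $i\in\mathrm{lab}(S)$.

The learner $h_0$ runs in linear time and asks at most one query per datum.

**Lemma 4.2.**

*(i) The class $\mathcal K$ has a polynomial time reference learner $M_0$ such that $k_{M_0}(L)$ is the least $k$ with $\mathrm{lab}(L{\restriction}k)=\mathrm{lab}(L)$.*

*(ii) Let $S$ be closed, and let $i$ be odd and larger than all labels in $S$. If $V_i$ consists of $S$, infinitely many keys with label $i$, and any set of fillers, then $V_i\in\mathcal L_0$.*

*(iii) A memoryless **Bc**-learner for $\mathcal L_0$ halts on all $(x,S)$ with $S$ finite.*

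**Proof.** (i) For finite $\Lambda\neq\emptyset$, put $p=\mathrm{ind}(\max\Lambda)$, and let $f(\Lambda)$ be an index, obtained by s-m-n, for $\bigcup\{W_p^t\mid\mathrm{lab}(W_p^t)=\Lambda\}$. This set is $W_p$ if $\mathrm{lab}(W_p)=\Lambda$, and it is finite otherwise. Let $f(\emptyset)$ be an index for $\emptyset$, and put $M_0(D)=f(\mathrm{lab}(D))$. For $L\in\mathcal K$, the index $M_0(D)$ is correct iff $\mathrm{lab}(D)=\mathrm{lab}(L)$. The assertion follows.

(ii) Clearly $V_i\in\mathcal K$. Once all of $S$ has appeared, $h_0$ outputs $\mathrm{ind}(i)$ on new keys with label $i$ and is silent on everything else.

(iii) Every finite set has a closed superset $S$. By Lemma 2.3, there is an $e$ with $V_i=S\cup\{\mathrm{key}(i,j)\mid j\in\mathbb N\}$ for all $i\in P_e$. For large odd $i\in P_e$, this set is in $\mathcal L_0$ by (ii). So every possible input to the learner occurs on some text for a member of $\mathcal L_0$. □

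**Definition 4.3.** A language $L\in\mathcal L_0$ is *$k$-easy* if $k_{M_0}(L)\le k$ and, on the increasing text for $L$, the learner $h_0$ has converged at some element below $k$. In particular, $\mathrm{time}_{h_0}(L)\le k$.

A memoryless learner $h$ is *talkative* if there is a closed set $S_0$ such that $h(z,S_0)\ne{?}$ for all but finitely many fillers $z$.

**Lemma 4.4.** *A memoryless learner $h$ is talkative if it **Bc**-learns $\mathcal K$, or if it **Bc**-learns $\mathcal L_0$ non-U-shapedly.*

**Proof.** In both cases $h$ is total by Lemma 4.2(iii). Suppose that it is not talkative.

For closed $S$, define $Z(S)=\{z_0<z_1<\cdots\}$ as follows. Let $z_n$ be the least filler above all elements of $S\cup\{z_0,\dots,z_{n-1}\}$ with
$$h(z_n,S\cup\{z_0,\dots,z_{n-1}\})={?}.$$
It exists because adding fillers preserves closedness. The set $Z(S)$ is infinite and computable uniformly in $S$. After any sequence with content $S$, the learner is silent throughout the increasing listing of $Z(S)$.

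In each case we apply Lemma 2.3. Given $e$, let $\alpha$ be the least odd element of $P_e$, and let $a=\mathrm{key}(\alpha,0)$ and $p=h(a,\emptyset)$.

*Case 1: $h$ learns $\mathcal K$.* Let $V_\alpha=\{a\}\cup Z(\{a\})$. For each other odd $i\in P_e$, let $V_i=F_i\cup Z(F_i)$, where $F_i=\{a,\mathrm{key}(i,0)\}$. These are pairwise distinct members of $\mathcal K$.

The text $a,Z(\{a\})$ shows that $p\neq{?}$. For all large odd $i\in P_e$, we have $\mathrm{key}(i,0)\notin R(a,\emptyset)$. By (1), the final conjecture on the text $\mathrm{key}(i,0),a,Z(F_i)$ is then $p$. So $p$ is an index for infinitely many different languages, a contradiction.

*Case 2: $h$ learns $\mathcal L_0$ non-U-shapedly.* If $p={?}$, the construction sets $V_\alpha=\{a\}\cup Z(\{a\})$.

Otherwise, it chooses an even $\beta\in P_e$ with $\beta>\alpha$ such that $\mathrm{key}(\beta,0)$ exceeds all elements of $R(a,\emptyset)$. Put $c_j=\mathrm{key}(\beta,j)$ and $s=\mathrm{key}(\beta+1,0)$. None of these lies in $R(a,\emptyset)$. The construction sets
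$$V_\beta=\{a\}\cup\{c_j\mid j\in\mathbb N\}.$$
It then searches for $n\le n'$ such that the current conjecture of $h$ after $a,c_0,\dots,c_{n-1}$ enumerates $c_{n'}$. If it finds them, it sets
$$F=\{a,s,c_0,\dots,c_{n-1}\},\qquad V_\alpha=V_{\beta+1}=L=F\cup Z(F).$$
Note that $F$ is closed.

Now fix the $e$ given by Lemma 2.3. If $p={?}$, then $V_\alpha\in\mathcal L_0$, but $h$ never speaks on the text $a,Z(\{a\})$. So $p\ne{?}$.

We have $V_\beta\in\mathcal L_0$, because $h_0$ speaks only once on $a$ and, as $s\notin V_\beta$, outputs $\mathrm{ind}(\beta)$ on every $c_j$. Hence $h$ learns $V_\beta$, and the search succeeds. We also have $L\in\mathcal L_0$. Indeed, $h_0$ is correct at the first occurrence of $s$, and afterwards it speaks at most once more, on $a$, where it is again correct.

By (1), the final conjecture of $h$ on the text $c_0,\dots,c_{n-1},s,a,Z(F)$ is $p$. Thus $W_p=L$. On a text for $L$ starting with $a,c_0,\dots,c_{n-1}$, the learner first conjectures $p$ and later conjectures a set containing $c_{n'}\notin L$. This is a U-shape, a contradiction. □

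For the next definition and lemma, fix a talkative **Bc**-learner $h$ for $\mathcal L_0$, with witness $S_0$.

**Definition 4.5.** A *configuration* is a triple $(K,X,Y)$ of finite nonempty sets with $S_0<K<X<Y$ and the following properties.

- The elements of $K$ have the form $\mathrm{key}(i,0)$, with $i$ odd and larger than all labels in $S_0$. The elements of $X$ and $Y$ are fillers.
- For $z\in X$, we have $h(z,S_0)\ne{?}$, and $R(z,S_0)$ is disjoint from $(K\cup X\cup Y)\setminus\{z\}$.
- For $y\in Y$ and $s\in K$, the set $R(y,S_0\cup\{s\})$ is disjoint from $(X\cup Y)\setminus\{y\}$.

Let $b$ be the largest number in $Y$ or in one of these query sets. For $s=\mathrm{key}(i,0)\in K$, let
$$L_s=S_0\cup\{s\}\cup X\cup Y\cup\{\mathrm{key}(i,j)\mid \mathrm{key}(i,j)>b\}.$$

The languages $L_s$, $s\in K$, are pairwise distinct. By (1), for $z\in X$, $y\in Y$ and finite $S$,

$$S_0\subseteq S\subseteq L_s\setminus\{z\}\ \Rightarrow\ h(z,S)=h(z,S_0); \tag{3}$$
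$$S_0\cup\{s\}\subseteq S\subseteq L_s\setminus\{y\}\ \Rightarrow\ h(y,S)=h(y,S_0\cup\{s\}). \tag{4}$$

Given an integer $B\ge2$ and a power $t$ of $B$, let
$$K_{e,t}=\{\mathrm{key}(2[m,e]+1,\,0)\mid t\le m<Bt\}.$$
These $(B-1)t$ keys have odd labels in $P_e$, each at least $t$. The key belonging to $m$ equals $2^{e+3}(2m+1)-3$, so all of them lie in $[t,\,2^{e+4}Bt)$.

**Lemma 4.6.** *Fix $B\geq2$. Suppose that a partial algorithm maps pairs $(e,t)$ to configurations with $K\subseteq K_{e,t}$, and that for each $e$ it halts on all large powers $t$ of $B$. Then there are $e$ and $c>0$ with the following property. For each large $k$, there is a power $t\ge ck$ of $B$ such that all languages $L_s$ of the configuration for $(e,t)$ are $k$-easy.*

**Proof.** Given $e$ and $i\in P_e$, put $s=\mathrm{key}(i,0)$. There is at most one power $t$ of $B$ with $s\in K_{e,t}$. If there is one, run the algorithm on $(e,t)$. If it returns a configuration with $s\in K$, enumerate $L_s$.

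Lemma 2.3 gives an $e$ for which $V_i=L_s$ in all these cases. By Lemma 4.2, $L_s\in\mathcal L_0$ and $k_{M_0}(L_s)=s+1$. On the increasing text, $h_0$ has converged at $s$. So $L_s$ is $k$-easy whenever $2^{e+4}Bt\le k$. The largest such power $t$ satisfies $t\ge ck$ for $c=1/(2^{e+4}B^2)$. □

**Lemma 4.7.** *Let $q$ be a slow budget, and let $h$ be a talkative **Bc**-learner for $\mathcal L_0$ that keeps to $q$. There is $c>0$ such that, for each large $k$, there are a $k$-easy $L$ and an integer $u\ge Q(ck)$ with the following properties.*

*(i) $\mathrm{time}_h(L)\ge u$.*

*(ii) Either $\mathrm{time}_h(L)\ge Q(u)$, or $h$ makes at least $u$ U-shapes on some text for $L$.*

*(iii) If $h$ is non-U-shaped on $L$, then every correct output on any text for $L$ uses more than $u$ queries and occurs on a datum $\ge Q(u)$.*

**Proof.** Let $C$ witness that $q$ is slow, and let $B=6C^2+1$. For a power $t$ of $B$, put
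$$u=Q(t),\qquad v=Q(u),\qquad r=C^2t,\qquad d=Cu.$$
For large $t$, we have $u^4\le Q(r)$ and $v^2\le Q(d)$. So $h$ asks at most $r$ queries on data below $u^4$, and at most $d$ on data below $v^2$. Moreover, $u$ outgrows every polynomial in $t$, and $v$ outgrows every polynomial in $u$.

**Claim 1.** For each $e$ and all large $t$, there is a configuration with
$$K\subseteq K_{e,t},\qquad \mathrm{card}(K)=3,\qquad\mathrm{card}(X)=3u,\qquad\mathrm{card}(Y)=2v$$
such that, for each $s\in K$, the outputs $h(y,S_0\cup\{s\})$ with $y\in Y$ are either all $?$ or all indices.

*Proof of Claim 1.* Let $X_0$ be the set of fillers in $[u,u^4)$, and let $Y_0$ be the set of fillers in $[u^4,v^2)$. For large $t$, they have at least $u^4/3$ and $v^2/3$ elements, respectively. Also, $S_0<K_{e,t}<X_0$, the labels in $K_{e,t}$ exceed those in $S_0$, and $h(z,S_0)\ne{?}$ for all $z\in X_0$.

*Choice of $K$.* Split the $6r$ elements of $K_{e,t}$ into $2r$ triples. For $z\in X_0$, the set $R(z,S_0)$ meets at most half of the triples. By averaging, some triple $K$ is missed by $R(z,S_0)$ for at least $u^4/6$ elements $z$. On these elements, draw an edge from $z$ to $z'$ if $z'\in R(z,S_0)$. For large $t$, there is an independent set of size at least
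$$\frac{u^4}{6(2r+1)}\ge18ud.$$
Take $6d$ disjoint blocks of size $3u$ from it.

*Choice of $X$.* For $y\in Y_0$, let $R^*(y)=\bigcup_{s\in K}R(y,S_0\cup\{s\})$. This set has at most $3d$ elements, so it meets at most half of the blocks. Hence some block $X$ is missed by $R^*(y)$ for at least $v^2/6$ elements $y$.

*Choice of $Y$.* From these elements, discard those in $\bigcup_{z\in X}R(z,S_0)$, of which there are at most $3ur$. Sort the others into eight groups according to the set of $s\in K$ with $h(y,S_0\cup\{s\})={?}$. On the largest group, draw an edge from $y$ to $y'$ if $y'\in R^*(y)$. For large $t$, there is an independent set of size at least
$$\frac{v^2/6-3ur}{8(6d+1)}\ge2v.$$
Let $Y$ consist of $2v$ of its elements. □ (for Claim 1)

As $h$ is total, the properties in Claim 1 are decidable, so a search finds such a configuration. Apply Lemma 4.6 to this search. For each large $k$, we obtain $t\ge ck$ and a configuration whose three languages are $k$-easy. In particular, $u\ge Q(ck)$. Write $p_z=h(z,S_0)$ for $z\in X$.

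**Claim 2.** There is $s\in K$ such that $p_{\max X}$ and at least half of the $p_z$, $z\in X$, are incorrect for $L_s$.

*Proof of Claim 2.* The three languages are distinct. So $p_{\max X}$ is correct for at most one of them. Likewise, for at most one of them is $p_z$ correct for more than half of the $z\in X$. At least one language remains. □ (for Claim 2)

Fix this $s$, and let $L=L_s$. Let $X'$ be the set of $z\in X$ for which $p_z$ is incorrect. For large $k$, we have $\mathrm{card}(X')\ge3u/2\ge u+2$.

(i) The increasing text for $L$ begins with $S_0,s,X,Y$. By (3), the conjecture after $\max X$ is incorrect. Hence $\mathrm{time}_h(L)>3u$.

(ii) By (4), the outputs on $Y$ along the increasing text are the values $h(y,S_0\cup\{s\})$. If these are all $?$, then the conjecture is still incorrect after $\max Y$, so $\mathrm{time}_h(L)>2v$.

Otherwise they are all indices. If the output on one of the last $u$ elements of $Y$ is incorrect, then $\mathrm{time}_h(L)>2v-u\ge v$.

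In the remaining case, the last $u$ elements $y_1,\dots,y_u$ of $Y$ all give correct outputs. Choose distinct $z_1,\dots,z_u\in X'$. By (3) and (4), $h$ makes at least $u$ U-shapes on any text for $L$ beginning with
$$S_0,\ s,\ y_1,\ z_1,\ y_2,\ z_2,\ \dots,\ y_u,\ z_u.$$

(iii) Let $h(x,S)$ be correct, where $S\subseteq L$ is finite and $x\in L\cup\{\#\}$. Put $P=S\cap R(x,S)$. By (1), $h(x,P)$ is correct as well.

Suppose that some $z\in X'$ lies outside $P\cup\{x\}$. On a text for $L$ beginning with $P,x,S_0,z$, the conjecture is correct after $x$. By (3), it is incorrect after $z$. This is a U-shape.

Hence $X'\subseteq P\cup\{x\}$, so $\mathrm{card}(P)>u$. For large $k$ we have $u\ge c_0$, with $c_0$ as in Definition 2.1. So $x$ is not a pause and $q(x)>u$, which means $x\ge Q(u)$. □

Lemmas 4.4 and 4.7 together yield our two main theorems.

**Theorem 4.8.** *Let $q$ be a slow budget. Let $h$ be a memoryless learner that keeps to $q$ and **Bc**-learns $\mathcal L_0$ non-U-shapedly. There is $c>0$ such that, for each large $k$, some $k$-easy $L\in\mathcal L_0$ satisfies*
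$$\mathrm{time}_h(L)\ge Q(Q(ck)).$$
*Moreover, on every text for $L$, each correct output of $h$ uses more than $Q(ck)$ queries and occurs on a datum $\ge Q(Q(ck))$.*

**Proof.** By Lemma 4.4, $h$ is talkative. Apply parts (ii) and (iii) of Lemma 4.7. □

On these languages, the strongly non-U-shaped learner $M_0$ and the memoryless learner $h_0$ each need at most $k$ examples. The delay arises only when both restrictions are imposed together.

**Theorem 4.9.** *Let $q$ be a slow budget, and let $h$ be any memoryless **Bc**-learner for $\mathcal K$ that keeps to $q$. There is $c>0$ such that, for each large $k$, there is $L\in\mathcal K$ with $k_{M_0}(L)\le k$ and the following properties.*

*(i) $\mathrm{time}_h(L)\ge Q(ck)$.*

*(ii) Either $\mathrm{time}_h(L)\ge Q(Q(ck))$, or $h$ makes at least $Q(ck)$ U-shapes on some text for $L$.*

**Proof.** By Lemma 4.4, $h$ is talkative. Apply parts (i) and (ii) of Lemma 4.7. □

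Thus, for slow budgets, both convergence bounds of Theorem 3.1 are optimal up to a constant factor in $k$. So is the number of U-shapes made by the faster learner.

**Corollary 4.10.**

*(i) No memoryless learner with a constant number of sequential queries **Bc**-learns $\mathcal L_0$ non-U-shapedly.*

*(ii) Let $h$ be a non-U-shaped memoryless **Bc**-learner for $\mathcal L_0$ that runs in time polynomial in the length of the current datum. There is $\varepsilon>0$ such that, for each large $n$, there is a $2^n$-easy language on whose texts $h$ gives correct outputs only on data of length at least $2^{2^{\varepsilon n}}$.*

*(iii) Some polynomial time, strongly non-U-shaped memoryless **Ex**-learner for $\mathcal L_0$ has converged, on the increasing text of each $2^n$-easy language, at the first element of length greater than $2^{2^n}$.*

**Proof.** A learner as in (i) keeps to the budget $|x|$, and Theorem 4.8 forces it to ask unboundedly many queries.

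A learner as in (ii) keeps to $\min(x+1,|x|^d)$ for some $d$. By Theorem 4.8, for large $n$, a correct output on $x$ requires $|x|^d>Q(c2^n)\ge2^{(c2^n)^{1/d}-1}$.

For (iii), apply Theorem 3.1(ii) to $M_0$ and $q(x)=|x|$. □

By comparison, on the increasing text of a $2^n$-easy language, $h_0$ has converged on a datum of length at most $n$.

Theorem 3.1(ii) also bounds the *size* of the datum at which convergence is guaranteed. In that form it is optimal, up to the constants below, for every sublinear budget.

**Theorem 4.11.** *Let $q$ be a budget with $q(x)/x\to0$. Let $h$ be a memoryless learner that keeps to $q$ and **Bc**-learns $\mathcal L_0$ non-U-shapedly. There is $c>0$ such that, for each large $k$, there are a $k$-easy $L$ and an element $y\in L$ with*
$$y\ge\tfrac12\,Q\big(Q(ck)/100\big)$$
*such that the conjecture of $h$ after $y$ on the increasing text is incorrect.*

**Proof.** By Lemma 4.4, $h$ is talkative, with some witness $S_0$. Since $q(Q(n))>n$, we have $Q(n)/n\to\infty$.

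Let $B=5$, fix $e$, and let $t$ be a large power of $5$. Put $N=Q(t)$ and $d=\lfloor N/100\rfloor$. Let $X_0$ and $Y_0$ be the sets of fillers in $[N/2,N)$ and $[Q(d)/2,Q(d))$, respectively. Then $S_0<K_{e,t}<X_0<Y_0$, $\mathrm{card}(X_0)\ge N/5$ and $\mathrm{card}(Y_0)\ge2t$.

Split $K_{e,t}$ into $2t$ pairs. For $z\in X_0$, the set $R(z,S_0)$ has at most $t$ elements. By averaging twice, there are a pair $K$ and an element $y\in Y_0$ such that $R(z,S_0)$ misses $K\cup\{y\}$ for at least $N/20$ elements $z\in X_0$. The two sets $R(y,S_0\cup\{s\})$, $s\in K$, together have at most $2d\le N/50$ elements. So one of these $z$ lies in neither set, and $(K,\{z\},\{y\})$ is a configuration.

A search finds such a configuration. By Lemma 4.6, for each large $k$ we may take $t\ge ck$ with both of its languages $k$-easy. The index $h(z,S_0)$ is incorrect for one of them, say $L=L_s$.

Consider a text for $L$ beginning with $S_0,s,y,z$. By (3) and non-U-shapedness, $h(y,S_0\cup\{s\})$ is not a correct index. The increasing text begins with $S_0,s,z,y$. By (3) and (4), the conjecture on this text is incorrect after $z$ and is still incorrect after $y$. □

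For $q(x)=\lfloor x^\gamma\rfloor+1$ with rational $0<\gamma<1$, the worst-case size at which non-U-shaped convergence can be guaranteed is therefore $\Theta(k^{1/\gamma^2})$. With U-shapes, size $O(k^{1/\gamma})$ suffices.

## 5. Summary and open problems

Table 1 lists the worst-case number of examples on the increasing text, over classes of infinite languages with a reference learner $M$, in terms of $k=k_M(L)$. The upper bounds are from Theorem 3.1, and the lower bounds are from Theorems 4.8 and 4.9. The constants in the lower bounds depend on the learner.

**Table 1.** Convergence time of memoryless learners.

| Queries on datum $x$ | U-shapes allowed | Non-U-shaped |
|---|---|---|
| any budget $q$ | at most $Q(k)+1$ | at most $Q(Q(k))+1$ |
| any slow budget $q$ | $Q(\Theta(k))$ | $Q(Q(\Theta(k)))$ |
| about $\log x$ | $2^{\Theta(k)}$ | $2^{2^{\Theta(k)}}$ |
| about $(\log x)^d$ | $2^{\Theta(k^{1/d})}$ | $2^{2^{\Theta(k^{1/d})}}$ |

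We leave two questions open. For budgets near $x^\gamma$, Theorem 4.11 determines the size of the examples needed, but we have not determined their number. Also, we do not know whether Theorem 3.2 holds with parallel queries.
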